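# Capacitated Fair-Range $k$-Center: A Laminar Hall Theorem and a Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In capacitated fair-range clustering, every facility has a capacity and belongs to some of $t$ possibly intersecting groups. A solution opens at most $k$ facilities, takes a number of them from each group within a prescribed range, and serves all clients without overloading any facility. We study the $k$-center objective, the largest distance from a client to its facility.

For constant $t$, Gadekar and Thejaswi (2025) gave an $O(\log k)$-approximation for the $k$-median objective by dynamic programming on a random tree. A random tree preserves distances only on average, so this method does not control the largest distance. We give a deterministic $O(\log k)$-approximation for the $k$-center objective. It runs in time $(k+1)^{2t}n^{O(1)}$, allows arbitrary capacities, and violates no constraint.

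The main tool is a laminar version of Hall's theorem. Suppose clients are to be matched to $m$ sites with prescribed loads. There is one laminar family of sets of sites, independent of the loads, such that Hall's conditions on these sets guarantee a matching once clients may travel $O(\log m)$ additional hops. We show that $\log m$ is the correct order. We also show that, under the Exponential Time Hypothesis (ETH), the exponent of the running time must grow linearly with $t$.

## 1 Introduction

A clustering algorithm chooses a few centers and assigns every client to one of them. Two restrictions on this choice are common. *Capacities* limit how many clients a center can serve. *Fair-range constraints* limit, from above and below, how many centers come from each demographic group. Gadekar and Thejaswi [1] combined the two and studied the $k$-median and $k$-means objectives.

These objectives allow a few clients to be served very badly. Consider a health authority that contracts $k$ family doctors. Each doctor accepts a limited number of patients, and the panel must contain suitable numbers of women and of speakers of a minority language. A standard of access for such a service usually bounds the travel time of *every* patient. This is the $k$-center objective.

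For $k$-center, constant factors are known with capacities alone [3, 4] and with fair ranges on disjoint groups alone [6]. The methods do not combine directly. Rounding for capacities moves openings to larger facilities nearby, which changes the group counts. Algorithms for fair ranges replace a center by a nearby member of the right group, which may be too small. The tree embedding used in [1] respects both restrictions, but every tree metric distorts a $k$-cycle by $\Omega(k)$ [11]. This leads us to ask:

> **Question:** *For a constant number of groups, can the worst-served client get the same logarithmic guarantee as the average client, with all capacities and ranges respected?*

We answer this question positively. Our contributions are as follows, where $n$ denotes the input size. All proofs are in the appendices.

**Approximation algorithm.** We give a deterministic $O(\log k)$-approximation in time $(k+1)^{2t}n^{O(1)}$ (Theorem 5.1). A factor $O(k)$ is easily obtained by treating each component of the threshold graph as one location. We know of no better previous guarantee in polynomial time without violations, even for two disjoint groups.

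**A laminar Hall theorem.** Hall's theorem describes the feasible loads by exponentially many inequalities, whereas a dynamic program can enforce a laminar family of them. We prove that one laminar family suffices, at the price of $O(\log m)$ additional hops (Theorem 5.2). The algorithm never has to certify such a family. It changes its current family only when the dynamic program returns a bad solution, and this happens polynomially often.

**Lower bounds.** The $O(\log m)$ bound in the laminar Hall theorem is tight (Theorem 4.1). Under ETH, no algorithm with running time $g(t)\,n^{o(t)}$ achieves any polynomial factor (Theorem 4.2).

Section 2 discusses related work and Section 3 gives the definitions. Sections 4 and 5 present the lower bounds and the algorithm, and Section 6 concludes.

## 2 Related work

Capacitated $k$-center has a 6-approximation for uniform capacities [2]. For arbitrary capacities, Cygan et al. [3] gave the first constant factor. An et al. [4] improved it to 9, and obtained 11 when clients and facilities differ. Without capacities, constant factors are known for matroid constraints [5] and for fair ranges on disjoint groups [6]. Intersecting groups are treated in [7], in time exponential in $k$ and $t$.

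The closest work is [1], whose $k$-median algorithm builds on [9] and on probabilistic tree embeddings [10]. We use essentially the same dynamic program, with a different way of obtaining the tree. Chakrabarty et al. [8] study heterogeneous capacitated $k$-center, where the number of centers of each capacity is prescribed. They allow any number of types, and their algorithms violate capacities.

When every client sees two sites, the laminar Hall theorem is closely related to approximating all cuts of a graph by one tree. That subject was started by Räcke [12] and developed in [13, 14]. Räcke and Shah [14] obtain quality $O(\log^{1.5}m\log\log m)$ in polynomial time. A recent preprint [15] announces tight bounds, and we claim no novelty for the graph case. Our setting has two further difficulties. A client may see many sites, and low congestion does not by itself give a short assignment when client density decays quickly. Our proof uses none of these results.

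Several ingredients have well-known antecedents. Ball growing goes back to Awerbuch [16]. Charging an edge according to the cluster in which it is cut resembles Dasgupta's cost function [17]. Improving a tree by joining two restricted copies is the method used for lean tree decompositions [18]. Alternating between candidate solutions and violated constraints is in the spirit of round-or-cut [19].

## 3 The Capacitated Fair-Range $k$-Center Problem

**Definition 3.1 (CFR$k$Cen).** An instance consists of clients $C$, facilities $F$, a metric $d$ on $C\cup F$, capacities $\zeta:F\to\mathbb Z_{\ge0}$, groups $G_1,\dots,G_t\subseteq F$ with ranges $[\alpha_i,\beta_i]$, and an integer $k\ge2$. A feasible solution is a set $S\subseteq F$ with an assignment $\rho:C\to S$ such that

- $|S|\le k$, and $\alpha_i\le|S\cap G_i|\le\beta_i$ for every $i$;
- $|\rho^{-1}(f)|\le\zeta(f)$ for every $f\in S$.

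The goal is to minimize $\max_{c\in C}d(c,\rho(c))$.

The sets $C$ and $F$ may coincide or differ, so this includes the $k$-supplier variant. We will reduce the geometry to the following object.

**Definition 3.2 (Site system).** A *site system* has a set $V$ of $m$ sites, a set $C$ of clients, and a nonempty set $N(c)\subseteq V$ for each client $c$. Two sites are adjacent if some $N(c)$ contains both. Distances between sites are hop distances in this graph.

A client $c$ *touches* $A\subseteq V$ if $N(c)\cap A\neq\emptyset$. It is *inside* $A$ if $N(c)\subseteq A$, and it *crosses* $A$ if it touches $A$ without being inside. The numbers of such clients are $T(A)$, $I(A)$ and $b(A)=T(A)-I(A)$, respectively.

A *load vector* is a map $\nu:V\to\mathbb Z_{\ge0}$ with total $|C|$. It is *$\ell$-realizable* if every client $c$ can be sent to a site within distance $\ell$ of $N(c)$ so that each site $v$ receives exactly $\nu(v)$ clients. It is *consistent* with a family $\mathcal L$ of sets of sites if

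$$I(A)\le\nu(A)\le T(A)\qquad\text{for all }A\in\mathcal L. \tag{1}$$

A $0$-realizable vector is consistent with every family. A family is *laminar* if any two of its members are nested or disjoint.

## 4 On the Limits of Laminar Families and of the Running Time

We first state two limits, both of which are met in Section 5.

**Theorem 4.1.** *There are site systems with arbitrarily large $m$ in which every laminar family has a consistent load vector that is $\ell$-realizable only for $\ell=\Omega(\log m)$.*

**Theorem 4.2.** *Assuming ETH, there is no algorithm with running time $g(t)\,n^{o(t)}$, for any function $g$, that approximates CFR$k$Cen within a polynomial factor.*

**Technical overview.** Theorem 4.1 uses a subdivided grid. At each of logarithmically many scales we shift some load across a straight line. The shifts add up across the line, while their effects on any member of the laminar family form two geometric series.

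For Theorem 4.2, capacities force each location to open either one large facility or all of its small ones. The group counts then express a multidimensional subset-sum problem. Appendix A contains both proofs.

## 5 An Approximation Algorithm for a Constant Number of Groups

**Theorem 5.1.** *CFR$k$Cen has a deterministic $O(\log k)$-approximation algorithm with running time $(k+1)^{2t}n^{O(1)}$.*

The algorithm rests on the following result. Throughout, let
$$H=\max\{1,\lceil2\log_2m\rceil\},\qquad \ell^*=5400H+2.$$

**Theorem 5.2 (Laminar Hall theorem).** *Every site system has a laminar family such that all load vectors consistent with it are $\ell^*$-realizable.*

*Moreover, a deterministic procedure maintains a laminar family with the following guarantee. Given a load vector consistent with the current family, it takes polynomial time and either returns an $\ell^*$-realization or changes the family. Whatever vectors it is given, it changes the family at most $4Hm^3|C|$ times.*

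### 5.1 Selecting the centers

We guess the optimal radius and divide the facilities among at most $k$ sites. Facilities that are too far from all clients get capacity zero.

A *configuration* is a set $S$ that satisfies the cardinality and range constraints, together with integers $0\le x_f\le\zeta(f)$ for $f\in S$ whose total is $|C|$. Summing the $x_f$ within each site gives its load vector.

**Lemma 5.3.** *Given a laminar family on the sites, in time $(k+1)^{2t}n^{O(1)}$ we can find a configuration whose load vector is consistent with it, or decide that none exists.*

For the correct radius, the optimal solution gives a configuration that is consistent with every family. We can therefore alternate between Lemma 5.3 and Theorem 5.2 until a realization is found.

### 5.2 Maintaining the laminar family

A *hierarchy* is a rooted tree whose nodes are nonempty sets of sites, with the following properties.

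- The root is $V$ and is internal. The children of an internal node partition it, and a single child is allowed.
- Every leaf, called a *cell*, has diameter at most $12H$, measured in the whole site graph.
- Every internal node $A$ has an integer height $h(A)$ with $|A|^2\le2^{h(A)}$. The root has height $H$, and heights strictly decrease downwards.

For an internal node $A$ and a cell $P$, define
$$w(A)=\sum_{B\text{ child of }A}b(B)-b(A),\qquad \theta(A)=\frac{|A|^2}{2^{h(A)}}\le1,\qquad \lambda(P)=H+\lceil\log_2|P|\rceil\le2H.$$
The *potential* of the hierarchy is
$$\Phi=\sum_{A\text{ internal}}\bigl(h(A)\,w(A)+\theta(A)\,b(A)\bigr)+\sum_{P\text{ cell}}\lambda(P)\,b(P). \tag{2}$$
A hierarchy is *reduced* if every internal node satisfies
$$\theta(A)\,b(A)\ge\tfrac12\min\{w(A),b(A)\}. \tag{3}$$

A system with at most $m$ sites is *anchored* if every nonempty $Z\subseteq V$ is within distance $1$ of a site $v$ with $I(\{v\})\ge I(Z)/m$. Appendix B.1 shows how to make a system anchored and a hierarchy reduced. The central step is the following.

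**Lemma 5.4.** *In an anchored system, let $\nu$ be consistent with a reduced hierarchy. In polynomial time we can find either a $1800H$-realization of $\nu$ or a hierarchy of smaller potential.*

If no realization exists, Hall's theorem gives an overloaded set, and we examine the distance layers around it. When some layer is touched by few clients, we split every node along that layer and lower its smaller part by one level. The decrease in potential is proportional to the overload, while each client at the layer costs only $O(H)$. When no such layer exists, there is a wide band in which most clients cross cells. We then replace the cells of that band by better ones.

## 6 Conclusions and Discussion

**Conclusions.** With constantly many groups, capacitated fair-range $k$-center has the same $O(\log k)$ guarantee that [1] proves for $k$-median. The groups enter only through Lemma 5.3, and each selected facility receives exactly the load chosen there. The same proof therefore allows an arbitrary list of permitted loads for each facility. For example, minimum loads prevent a quota from being met by centers that serve nobody.

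**Limitations.** Theorem 4.1 limits the laminar method and is not a hardness result. Whether a constant factor is possible for constant $t$ remains open. We have not optimized the constants or the polynomial in the running time, and we prove nothing about $k$-means.

**Broader impact.** The results are theoretical. They guarantee that given ranges are met, and say nothing about whether those ranges or groups are appropriate for an application.

## A On the Limits of Laminar Families and of the Running Time

### A.1 Proof of Theorem 4.1

**Construction.** Let $q=2^r$ and $W=6q^3$. Replace every edge of the $q\times q$ grid by a path with $2q$ edges. The $m=O(q^3)$ vertices are the sites. Each edge carries $2W$ clients, for which $N(c)$ is the pair of endpoints.

Put $\nu_0(v)=W\deg(v)$. A vector $\nu_0+z$ satisfies (1) for a set $A$ exactly when $|z(A)|\le W\delta(A)$, where $\delta(A)$ is the number of edges leaving $A$.

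A set of $a\le q^2/2$ grid vertices has at least $\min\{2\sqrt a,q\}\ge\sqrt a$ boundary edges in the grid [20]. Hence $\delta(A)\ge\sqrt{a(A)}$, where $a(A)$ is the smaller of the numbers of grid vertices inside and outside $A$.

**A consistent vector.** Fix a laminar family, and order the grid vertices so that each member meets them in an interval. For $s\in\{2,4,\dots,q\}$, cut this order into blocks of $s^2$ vertices. Given a set $X$ of grid vertices, let $p_Q=|X\cap Q|/s^2$ for each block $Q$, and define
$$y_s(v)=\frac{\mathbf 1_X(v)-p_Q}{s}\quad(v\in Q),\qquad y=\sum_sy_s.$$
Set $y=0$ on the subdivision vertices.

Each $y_s$ sums to zero on every block, and an interval partially covers at most two blocks. So every member $A$ of the family satisfies
$$|y(A)|\le\sum_s\min\{a(A)/s,\;2s\}\le6\sqrt{a(A)}.$$
The vector $z=q^3y$ is integral, has total zero, and satisfies $|z(v)|\le W$. Thus $\nu=\nu_0+z$ is a consistent load vector.

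**Choice of $X$.** Choose $X$ uniformly among the $2(q-1)$ sets formed by the first $j$ rows or the first $j$ columns, where $1\le j<q$. Two grid vertices $u,v$ are separated with probability $\|u-v\|_1/(2(q-1))$.

At most $s^2/2$ grid vertices are at distance less than $s/2$ from a given one. Two independent uniform vertices of a block therefore have expected distance at least $s/4$. For fixed $X$ they are separated with probability $2p_Q(1-p_Q)$, so $\mathbb E[p_Q(1-p_Q)]\ge s/(16q)$.

Since $y_s(X)=s\sum_Qp_Q(1-p_Q)$ and there are $q^2/s^2$ blocks, $\mathbb E[y_s(X)]\ge q/16$. Fix $X$ with $y(X)\ge rq/16$. Then $z(X)\ge Wrq/96$.

**Realizability.** Let $X^+$ consist of $X$, the paths with both ends in $X$, and the first half of each of the $q$ paths leaving $X$. Then $\nu(X^+)\ge I(X^+)+Wrq/96$. For $\ell<q$, at most $I(X^+)+2W(\ell+1)q$ clients have $N(c)$ within distance $\ell$ of $X^+$. So $\ell$-realizability requires $\ell\ge q$ or $\ell+1\ge r/192$. In both cases $\ell=\Omega(\log m)$. ∎

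### A.2 Proof of Theorem 4.2

In positive 1-in-3-SAT, each of $M$ clauses consists of three distinct variables, of which exactly one must be true. By sparsification [21] and the standard linear reduction from 3-SAT, ETH gives a constant $\eta>0$ such that this problem cannot be solved in time $O(2^{\eta M})$. Let $p\le3M$ be the number of variables.

Fix $t\ge2$. Divide the clauses into $t-1$ batches of size at most $\lceil M/(t-1)\rceil$, and let $B=4^{\lceil M/(t-1)\rceil}$. Give each clause of batch $i$ its own base-4 digit. Let $a_i(x)$ have digit $1$ at the clauses that contain the variable $x$ and digit $0$ elsewhere. Let $a_i$ have digit $1$ at every clause of the batch. No carries occur, so a set $U$ of true variables is a solution exactly when $\sum_{x\in U}a_i(x)=a_i$ for all $i$.

Guess $r=|U|$. For each variable $x$, create a location with $B$ clients, one large facility of capacity $B$, and $B$ small facilities of capacity $1$. Distinct points are at distance $1$ within a location and at distance $D$ otherwise, where $D$ exceeds the claimed approximation factor. The constraints are as follows.

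- For $i<t$, the group $G_i$ contains the first $a_i(x)$ small facilities of each location $x$, and $\alpha_i=\beta_i=a_i$.
- The group $G_t$ contains the large facilities, and $\alpha_t=\beta_t=p-r$.
- We set $k=p-r+rB$.

In a solution of cost less than $D$, each of the $r$ locations without an open large facility opens all its small facilities. This exhausts $k$, so these locations form a solution $U$. Conversely, a solution $U$ of size $r$ gives cost $1$.

The instance has size $(MB)^{O(1)}$. For a sufficiently large constant $t$, an algorithm with running time $g(t)n^{o(t)}$ would therefore decide the formula in time $O(2^{\eta M})$. ∎

## B A Polynomial-Time Approximation Algorithm

**Preliminaries.** The quantities $b$, $w$ and $\Phi$ are sums over clients, and we write $b_c$ and $w_c$ for the terms of a client $c$. Suppose $c$ touches $j\ge1$ children of $A$. Then
$$w_c(A)=\begin{cases}j-1&\text{if }c\text{ crosses }A,\\ j&\text{if }c\text{ is inside }A\text{ and }j\ge2,\\ 0&\text{otherwise.}\end{cases}\tag{4}$$
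In particular $w_c(A)\ge j-1\ge0$. Also, $w_c(A)>0$ implies $|A|\ge2$ and hence $h(A)\ge2$.

A client is *split* if it is inside no cell. A split client crosses at least two cells, so it contributes at least $2H$ to $\Phi$.

Finally, since $(17/16)^{12}>2$,
$$(17/16)^{6H}>m. \tag{5}$$

### B.1 Anchoring the system and reducing the hierarchy

**Lemma B.1.** *By contracting disjoint sets of sites, we can make any system anchored in polynomial time. If the image of a load vector is $\ell$-realizable in the contracted system, then the vector is $(3\ell+2)$-realizable in the original one.*

*Proof.* Scan the sites in order of nonincreasing $T(\{v\})$. Select a site if it is at distance at least $3$ from all sites selected before. The balls of radius $1$ around the selected sites are disjoint. Contract each of them to one site.

Let $Z$ be a nonempty set of new sites. Some original site $u$ in its preimage has $T(\{u\})\ge I(Z)/m$. There is a selected site $v$ within distance $2$ of $u$ with $T(\{v\})\ge T(\{u\})$. All clients that touch $v$ are inside its ball, and after contraction this ball is within distance $1$ of $Z$. So the new system is anchored.

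A path with $\ell$ edges in the new system visits $\ell+1$ sets of diameter at most $2$. It therefore lifts to a path with at most $3\ell+2$ edges. The clients sent to a contracted site can be divided among its original sites according to their loads. ∎

We keep the original values of $m$ and $H$ after this contraction.

Our operations may give an internal node $B$ the same height as its parent $A$. We then *absorb* $B$, which means that we delete it and attach its children to $A$. This replaces $w(A)$ by $w(A)+w(B)$ and removes the term $\theta(B)b(B)$. Hence absorbing never increases $\Phi$.

**Lemma B.2.** *If a hierarchy is not reduced, we can find one of smaller potential in polynomial time.*

*Proof.* Let $A$ violate (3). It is not the root, because $b(V)=0$. Also $\theta(A)<1/2$ and $\theta(A)b(A)<w(A)$. We may therefore lower $h(A)$ by one, which changes $\Phi$ by $\theta(A)b(A)-w(A)<0$. We then absorb any children of equal height. ∎

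### B.2 Splitting a hierarchy

**Lemma B.3.** *In polynomial time, any $Z\subseteq V$ can be partitioned into sets $P$ of diameter at most $12H$ such that $\sum_Pb(P)\le b(Z)+T(Z)/8$.*

*Proof.* Let $U$ be the part of $Z$ not yet covered, and choose $v\in U$ with the largest $T(\{v\})$. Let $U_r$ be the set of sites of $U$ within distance $r$ of $v$. Since $T(U)\le m\,T(U_0)$, inequality (5) gives an $r<6H$ with $T(U_{r+1})\le\frac{17}{16}T(U_r)$. Make $U_{r+1}$ a part and repeat.

A client that touches $U_r$ touches no later part. Hence $\sum_PT(P)\le\frac{17}{16}T(Z)$. Let $j_c$ be the number of parts touched by $c$. Summing over the clients that touch $Z$ gives $\sum_c(j_c-1)\le T(Z)/16$.

A client inside $Z$ contributes at most $2(j_c-1)$ to $\sum_Pb(P)$. A client that crosses $Z$ contributes $(j_c-1)+1$. The bound follows. ∎

A *separation* is a partition of $V$ into possibly empty sets $X_0,Z,X_1$ such that no client touches both $X_0$ and $X_1$. Give a client colour $1$ if it touches $X_1$, and colour $0$ otherwise. A superscript $\sigma\in\{0,1\}$ on $b$ or $w$ restricts the sum to clients of colour $\sigma$.

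For a node $A$, put $A_\sigma=A\cap X_\sigma$. Let $s(A)$ be the index of the smaller of $A_0$ and $A_1$, with ties broken arbitrarily. The *gain* of the separation is
$$\Gamma=\sum_{A\text{ internal}}\Bigl(w^{s(A)}(A)+\tfrac12\theta(A)\,b^{s(A)}(A)\Bigr)+\sum_{P\text{ cell}}b^{s(P)}(P). \tag{6}$$

**Lemma B.4.** *Given a hierarchy and a separation, let $u$ be the number of split clients inside $Z$. In polynomial time we can construct a hierarchy with potential*
$$\Phi'\le\Phi-\max\{\Gamma,\,2Hu\}+8H\,b(Z)+\tfrac38H\,T(Z).$$

*Proof.* **Construction.** For $\sigma=0,1$, copy the tree, replace every node $A$ by $A_\sigma$, and delete the empty nodes. For internal $A$, give $A_{s(A)}$ the height $h(A)-1$ and the other copy the height $h(A)$. Create a new root $V$ of height $H$. Its children are the roots of the nonempty copies and, as new cells, the parts of $Z$ from Lemma B.3.

Since $|A_{s(A)}|\le|A|/2$, the smaller copy of an internal node has $\theta$-value at most $\theta(A)/2$. The smaller copy of a cell $P$ has $\lambda$-value at most $\lambda(P)-1$. In the other copy of a node, no coefficient increases.

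Heights are nonincreasing downwards, so absorbing nodes of equal height produces a hierarchy. It suffices to bound the potential before absorbing. We do so client by client.

**Clients that do not touch $Z$.** Such a client, of colour $\sigma$, has the same values $b_c$ and $w_c$ at $A_\sigma$ as it had at $A$. It contributes nowhere else. Its contribution therefore falls by at least its share of $\Gamma$.

**Clients inside $Z$.** Such a client contributes nothing to either copy. Its old contribution was at least its share of $\Gamma$, and at least $2H$ if it was split.

**Clients that cross $Z$.** Such a client $c$, of colour $\sigma$, touches only copy $\sigma$ and crosses every node that it touches there. By (4), $w_c(A_\sigma)\le w_c(A)$. Also $b_c(A_\sigma)\le b_c(A)$, except when $c$ is inside $A$.

The exceptional nodes lie on one path from the root. They include at most $H+1$ internal nodes and one cell, so they add at most $3H+1$. Apart from these additions, the contribution of $c$ to the copy is at most its old contribution minus its share of $\Gamma$. Crossing $X_\sigma$ adds another $H$ at the new root. The additions total at most $5H$.

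**The new cells.** Each crossing of a new cell costs at most $2H$ at that cell and $H$ at the new root. By Lemma B.3, the total is at most $3H(b(Z)+T(Z)/8)$.

Adding these four bounds proves the lemma. ∎

### B.3 Bounding the overload by the gain

**Lemma B.5.** *Let $\nu$ be consistent with a reduced hierarchy, and fix a separation. Let $Y$ be the union of the cells $P$ with $s(P)=1$, and let $u_0$ be the number of split clients of colour $0$. Then*
$$\sum_{\text{cells }P\subseteq Y}\bigl(\nu(P)-I(P)\bigr)\le u_0+49\,\Gamma.$$

*Proof.* Send each client $c$ to an arbitrary site of $N(c)$, and let $\nu_0$ be the resulting load vector. A split client of colour $1$ that is sent to a cell $P\subseteq Y$ is counted in $b^1(P)$, which is a term of $\Gamma$. Hence
$$\sum_{P\subseteq Y}\bigl(\nu_0(P)-I(P)\bigr)\le u_0+\Gamma.$$

Put $z=\nu-\nu_0$. It remains to prove $|z(Y)|\le48\Gamma$. Both vectors are consistent, so $|z(A)|\le b(A)$ at every node.

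Write $z_0(A)=z(A\cap Y)$ and $z_1(A)=z(A\setminus Y)$. Let $\Gamma(A)$ be the part of (6) that comes from the subtree of $A$. We prove by induction that
$$|z_\sigma(A)|\le3b^\sigma(A)+48\,\Gamma(A)\qquad(\sigma=0,1). \tag{7}$$
At the root $b=0$, so (7) gives the required bound. Below, put $s=s(A)$ and $\bar s=1-s$, and omit the argument $A$ where it is clear.

If $A$ is a cell, then $z_s=0$ and $|z_{\bar s}|\le b=b^{\bar s}+\Gamma(A)$. So (7) holds.

Now let $A$ be internal, and let $\Gamma'$ be the sum of $\Gamma(B)$ over its children $B$. Then $\Gamma(A)=\Gamma'+w^s+\theta b^s/2$. Summing (7) over the children gives
$$|z_\sigma|\le3b^\sigma+3w^\sigma+48\Gamma'\qquad(\sigma=0,1). \tag{8}$$
This proves (7) for $\sigma=s$. Since $|z_s+z_{\bar s}|\le b$, it also gives
$$|z_{\bar s}|\le b+3b^s+3w^s+48\Gamma'. \tag{9}$$

If $b^s\le b/3$, then $b+3b^s\le2b\le3b^{\bar s}$, and (9) proves (7) for $\bar s$.

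If $b^s>b/3$, we take the better of (8) and (9) and obtain
$$|z_{\bar s}|\le3b^{\bar s}+4\min\{w,b\}+3w^s+48\Gamma'.$$
By (3), $4\min\{w,b\}\le8\theta b\le24\theta b^s$. So (7) holds in this case too. ∎

### B.4 Proof of Lemma 5.4

Let $\ell=1800H$. By Hall's theorem, a bipartite matching computation finds either an $\ell$-realization or a set $X$ of sites with
$$\nu(X)>\bigl|\{c:\operatorname{dist}(N(c),X)\le\ell\}\bigr|. \tag{10}$$
Assume the latter. The *depth* of a site is its distance from $X$, possibly infinite. The depth of a client $c$ is the least depth of a site in $N(c)$. Let $V_j$ be the layer of sites of depth $j$. A client touches at most two layers, and these are consecutive.

Let $J$ be the number of clients that are not split and have depth in $(12H,\ell]$. Put $a=18H+2$ and $a'=1782H+3$. There are $1764H$ integers strictly between $a$ and $a'$.

**Case 1: some $j$ with $a<j<a'$ has $T(V_j)\le J/(441H)$.** Take $Z=V_j$. Let $X_0$ consist of the sites of smaller depth and $X_1$ of the sites of larger depth. This is a separation.

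All sites of a cell that meets $X$ have depth at most $12H$. Such a cell lies in $X_0$, and therefore in the set $Y$ of Lemma B.5. Every cell satisfies $\nu(P)\ge I(P)$. Hence
$$\sum_{P\subseteq Y}\bigl(\nu(P)-I(P)\bigr)\ \ge\ \nu(X)-\sum_{P\cap X\neq\emptyset}I(P).$$

The right side of (10) counts the following three disjoint sets of clients:

- the clients inside cells that meet $X$, which are not split and have depth at most $12H$;
- the $J$ clients defined above;
- the $u_0$ split clients of colour $0$, which have depth at most $j$.

So the displayed sum exceeds $J+u_0$. Lemma B.5 now gives $\Gamma>J/49\ge9H\,T(Z)$. Since $b(Z)\le T(Z)$, Lemma B.4 gives $\Phi'<\Phi$.

**Case 2: every such $j$ has $T(V_j)>J/(441H)$.** For $0\le i\le6H$, let $Z_i$ be the union of the layers from $a-i$ to $a'+i$. A client that touches a layer strictly between $a$ and $a'$ is inside $Z_0$. Therefore
$$I(Z_0)>\frac12\cdot1764H\cdot\frac{J}{441H}=2J.$$

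Because the system is anchored, some site $v$ within distance $1$ of $Z_{6H}$ has $I(\{v\})\ge I(Z_{6H})/m$. Its depth lies in $[12H+1,\,1788H+4]\subseteq(12H,\ell]$. The clients inside $\{v\}$ are not split, so they are counted by $J$. Hence $I(Z_{6H})\le mJ$.

By (5), some $i<6H$ satisfies $I(Z_{i+1})\le\frac{17}{16}I(Z_i)$. Take $Z=Z_i$, $X_0=V\setminus Z$ and $X_1=\emptyset$. Every client that touches $Z$ is inside $Z_{i+1}$, so
$$T(Z)\le\tfrac{17}{16}I(Z),\qquad b(Z)\le\tfrac1{16}I(Z).$$
At most $J<I(Z)/2$ of the clients inside $Z$ are not split, so $u>I(Z)/2$. Lemma B.4 gives
$$\Phi'-\Phi\le H\,I(Z)\left(-1+\frac12+\frac{51}{128}\right)<0.$$

In both cases the potential decreases, and every step takes polynomial time. ∎

### B.5 Proof of Theorem 5.2

Contract the system by Lemma B.1. Start with the hierarchy whose root has the singletons as its children. Initially and after every change, apply Lemma B.2 until the hierarchy is reduced. The maintained family consists of the preimages of the nodes.

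If a vector is consistent with this family, its image is consistent with the hierarchy. Lemma 5.4 then either improves the hierarchy or returns a realization. The realization lifts to the original system with $3\cdot1800H+2=\ell^*$ hops.

The initial potential is at most $2Hm|C|$. The potential is always a nonnegative integer multiple of $2^{-H}$, and $2^H\le2m^2$. So there are at most $4Hm^3|C|$ improvements in total.

For the first assertion, keep supplying a consistent vector that is not $\ell^*$-realizable, as long as one exists. Each such vector forces a change, so the process ends with the required family. ∎

### B.6 Proof of Lemma 5.3

Replace each set of sites by the set of its facilities. Add $F$ and all singletons, and extend this laminar family to a binary tree on $F$.

For every node, compute the tuples
$$\Bigl(|S|,\ |S\cap G_1|,\dots,|S\cap G_t|,\ \sum_{f\in S}x_f\Bigr)\in\{0,\dots,k\}^{t+1}\times\{0,\dots,|C|\}$$
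that its facilities can attain while satisfying the constraints (1) that belong to its subtree. At a leaf, list the tuples directly. At an internal node, add the tuples of the two children in all ways. In both cases, discard the tuples that are out of bounds or violate a constraint at that node.

A suitable configuration exists exactly when the root has a tuple with total load $|C|$ and all group counts in range. Back pointers recover it. There are $O(n)$ nodes, and each takes time $(k+1)^{2t}n^{O(1)}$. ∎

### B.7 Proof of Theorem 5.1

We try the client–facility distances $R$ in increasing order.

**The site system.** Reject $R$ if some client has no facility within distance $R$. Otherwise choose a maximal set $V$ of clients at pairwise distances greater than $2R$. Reject $R$ if $|V|>k$, since in a solution of cost at most $R$ these clients use distinct facilities.

The points of $V$ are the sites, so $m\le k$. Each facility belongs to its nearest site, with ties broken arbitrarily. A facility farther than $R$ from every client gets capacity zero, but remains available for meeting the ranges. Every other facility is within $3R$ of its site.

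Let $N(c)$ consist of the sites of the facilities within distance $R$ of $c$. Then $d(c,v)\le4R$ for all $v\in N(c)$. Adjacent sites are therefore at distance at most $8R$ under $d$.

**The loop.** Apply Lemma 5.3 to the current family of Theorem 5.2, and reject $R$ if there is no consistent configuration. Otherwise give the load vector to the procedure of Theorem 5.2. Repeat if it changes the family.

When a realization is returned, divide the clients at each site among its selected facilities so that $f$ receives exactly $x_f$ clients. Output this solution and stop.

**Approximation factor.** The output satisfies the cardinality, range and capacity constraints, by the definition of a configuration. Every client travels at most
$$4R+8\ell^*R+3R=O(\log k)\cdot R.$$
When $R$ is the optimal cost, the optimal solution is a configuration with a $0$-realizable load vector. It is consistent with every family, so this value is not rejected. The algorithm therefore stops with $R\le\mathrm{OPT}$. If all values are rejected, the instance is infeasible.

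**Running time.** There are at most $n^2$ values of $R$. Each needs $O(k^3n\log k)$ iterations, and each iteration takes time $(k+1)^{2t}n^{O(1)}$. Since we may assume $k\le n$, the total is $(k+1)^{2t}n^{O(1)}$. ∎
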